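# The Shapley Value Meets Coalition Search: $2^{n-1}$ Tests Count as $1.21^n$

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shapley value of a feature averages $2^{n-1}$ marginal contributions, and the SHAP-XRT procedure attaches a conditional independence test to each of them. An analyst who reports the most favorable test may contradict the Shapley value. We determine, up to polynomial factors, when this can happen on typical samples. For independent features, the tests behave as if there were only

$$N_n(\lambda)=\kappa^n\exp\big(-\sqrt{nV}\,\Phi^{-1}(\lambda)\big),\qquad \kappa=1.2101\ldots,\quad V=0.2469\ldots$$

of them, where $\lambda$ is the size of the contribution sought and $\Phi$ is the standard normal distribution function. If the mean absolute Shapley value is below $1/N_n(\lambda)$, most samples have no coalition with a contribution of size $\lambda$. Just above this threshold, nearly every sample can have one. The same quantity governs when a Shapley value close to one forces all tests to reject. The base becomes $(1+\sqrt2)/2$ for fair bits and $2$ for dependent features. The main tool is a maximal inequality for conditional expectations over all subsets of coordinates, sharp to second order.

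## 1 Introduction

Shapley-based explanations [11] summarize the role of a feature by averaging over all the coalitions of other features that could be revealed with it. Teneggi, Bharti, Romano and Sulam [15] gave each term of this average a statistical meaning. Their Shapley Explanation Randomization Test (SHAP-XRT) asks whether revealing feature $j$ changes the distribution of the prediction once a coalition $C$ is known. They show that a contribution close to one yields a small expected $p$-value.

Passing from the average back to the individual tests is expensive. By Corollary 2 of [15], a Shapley value of at least $1-\epsilon$ controls every test, but only if $\epsilon$ is below the smallest Shapley weight, which is about $2^{-n}$. That argument concerns a single input. In practice one model is explained on many inputs, and its contributions on those inputs constrain one another.

For example, suppose that a hospital sets a biomarker aside because its mean absolute Shapley value is tiny. A clinician then examines a patient, tries many sets of other measurements to condition on, and finds one for which the biomarker is highly significant. Can this happen for most patients? More generally:

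> *How extreme must a Shapley value be before no choice of coalition can contradict it on a typical sample?*

With independent features, a polynomially small mean absolute Shapley value controls any one coalition fixed in advance. A union bound over coalitions then costs a factor $2^{n-1}$. We show that the true cost is exponential with a much smaller base, and we compute it.

### 1.1 Related work

Besides [15], the closest result on explanations is due to Bhattacharjee, Frohnapfel and von Luxburg [3]. They prove that, under a product distribution, a mean absolute Shapley value of at most $\epsilon$ puts the model within squared $L^2$ distance $n^2\epsilon$ of a function that ignores the feature. This does not control a coalition chosen after seeing the sample. Catav et al. [6] and Zheng and Raskutti [16] replace the Shapley average by a maximum and a minimum, respectively, for importance at the population level.

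Our maximal operator is that of a multiparameter martingale, and bounding it one coordinate at a time goes back to Cairoli [5]. Cox [7] found the best constants in Doob's $L^p$ inequality for martingales of finite length. Iterating the two-step case and letting $p\to\infty$ is one route to the base $\kappa$ as an upper bound. That route never gives less than $\kappa^n$, so it misses the true order when $\lambda>1/2$. Hagelstein and Parissis [9] study the analogous Tauberian constants of Euclidean maximal operators, with the dimension fixed and $\lambda\to1$.

The problem also resembles the image-size problem of Ahlswede, Gács and Körner [1], for which Liu, van Handel and Verdú [10] obtained converses with $O(\sqrt n)$ error. There the noise is a fixed channel. Here the coordinates to be resampled are chosen as a function of the whole sample. We know of no earlier determination of the threshold studied in this paper.

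### 1.2 Contributions

We find the threshold for independent features up to a polynomial factor, including the exact $\sqrt n$ term in its exponent (Theorem 1). It follows from a maximal inequality of the same precision (Theorem 2). We then transfer it to SHAP-XRT $p$-values and to the setting of Corollary 2 of [15] (Corollaries 1–3). Finally, we determine the base for fair bits and for arbitrary dependent features (Theorem 3). Each of these upper bounds is matched by a classifier with outputs in $\{0,1\}$.

## 2 Background

Let $X=(X_1,\dots,X_n)$ be a random input and $f:\mathbb R^n\to[0,1]$ a fixed measurable predictor. We call $f$ *hard* if it takes values in $\{0,1\}$. Throughout, $j$ is a fixed feature and $-j=[n]\setminus\{j\}$. The letter $c$ denotes a positive absolute constant that may change from line to line. Levels such as $\lambda$ and $\alpha$ are fixed, and statements hold for all $n$ large enough in terms of these levels alone.

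### 2.1 Explaining predictions with the Shapley value

Write $v_C(x)=\mathbb E[f(X)\mid X_C=x_C]$. For independent features we use the version $v_C(x)=\mathbb E f(x_C,X_{-C})$, which is defined at every $x$. For $C\subseteq -j$, the marginal contribution and the Shapley value are

$$\gamma_{j,C}(x)=v_{C\cup\{j\}}(x)-v_C(x),\qquad \phi_j(x)=\sum_{C\subseteq -j}w_C\,\gamma_{j,C}(x),\qquad w_C=\frac1n\binom{n-1}{|C|}^{-1}.$$

The mean absolute Shapley value is $\bar\phi_j=\mathbb E|\phi_j(X)|$.

### 2.2 The Shapley Explanation Randomization Test

Let $\widetilde X_C$ be drawn from the law of $X$ given $X_C=x_C$. SHAP-XRT tests whether $f(\widetilde X_{C\cup\{j\}})$ and $f(\widetilde X_C)$ have the same law, by ranking one draw of the former among $K$ draws of the latter. As in Theorem 2 of [15], we use the identity statistic and one reference sample per draw. The expected $p$-value is then

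$$p_{j,C}(x)=\frac{1+K\,p^\infty_{j,C}(x)}{K+1},\qquad p^\infty_{j,C}(x)=\mathbb P\big[f(\widetilde X_C)\ge f(\widetilde X_{C\cup\{j\}})\big],$$

where the two draws are independent. That theorem gives $p_{j,C}\le 1-\frac K{K+1}\gamma_{j,C}$. The case $C=-j$ is the randomization test of Burns et al. [4].

## 3 Searching over coalitions

### 3.1 The effective number of tests

**Definition 1 (Effective number of tests).** Let $\tau=1.7507\ldots$ be the positive root of $e^\tau=1+e\tau$. For $\lambda\in(0,1)$, set

$$\kappa=1+\frac1{e\tau},\qquad V=\frac{\tau-1}{1+e(\tau-1)},\qquad N_n(\lambda)=\kappa^n\exp\big(-\sqrt{nV}\,\Phi^{-1}(\lambda)\big).$$

**Theorem 1 (Sharp threshold).** *Let the features be independent and fix $\lambda\in(0,1)$.*

*(i) Every predictor satisfies*

$$\mathbb P\Big[\max_{C\subseteq -j}|\gamma_{j,C}(X)|\ge\lambda\Big]\le n^c\,N_n(\lambda)\,\bar\phi_j .$$

*(ii) If the features have continuous distributions, there is a hard predictor with*

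$$\bar\phi_j\le \frac{n^c}{N_n(\lambda)}\qquad\text{and}\qquad \mathbb P\Big[\max_{C\subseteq -j}\gamma_{j,C}(X)\ge\lambda\Big]\ge1-1.2^{-n}.$$

All proofs are in Appendix A. The theorem rests on an inequality that involves no Shapley values. For $g:\mathbb R^n\to[0,1]$, let

$$\mathcal Mg(x)=\max_{C\subseteq[n]}\mathbb E[g(X)\mid X_C=x_C].$$

**Theorem 2 (Maximal inequality).** *For independent features and every $g:\mathbb R^n\to[0,1]$,*

$$\mathbb P[\mathcal Mg(X)\ge\lambda]\le n^c\,N_n(\lambda)\,\mathbb E g(X),$$

*uniformly for $\lambda$ in any compact subset of $(0,1)$. If the features are continuous, some indicator $g$ with $\mathbb Eg>0$ satisfies the reverse inequality with $n^{-1}$ in place of $n^c$.*

**Behavior as a function of $\lambda$.** The base $\kappa$ does not depend on the level. A contribution of $0.99$ is as easy to find as one of $0.01$, up to a factor $e^{O(\sqrt n)}$. The level enters through a Gaussian quantile. For instance, raising $\lambda$ from $0.5$ to $0.95$ raises the threshold by about $e^{0.82\sqrt n}$.

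**Implications of Theorem 1.** There are two regimes, separated by a polynomial window.

1. If $\bar\phi_j\le n^{-c-1}/N_n(\lambda)$, exhaustive search fails on all but a fraction $1/n$ of the samples, whatever the model.
2. If $\bar\phi_j$ is allowed to reach $n^c/N_n(\lambda)$, the search can succeed on all but an exponentially small fraction.

In particular, no polynomially small Shapley value protects against a coalition chosen after seeing the sample.

### 3.2 Connecting the threshold and the SHAP-XRT tests

For hard predictors, the threshold carries over exactly to $p$-values.

**Corollary 1 (Small Shapley values).** *Fix $K$ and $\frac1{K+1}<\alpha<\frac34$, and let $\lambda=2\sqrt{(1-\alpha)(K+1)/K}-1$. For hard predictors, both parts of Theorem 1 hold for the event $\{\min_C p_{j,C}(X)\le\alpha\}$.*

We next return to Corollary 2 of [15]. We keep its hypothesis, and ask for its conclusion on most samples that share the observed value of feature $j$.

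**Corollary 2 (Large Shapley values).** *Let the features be independent and fix $\alpha\in(0,1)$. If $\phi_j(x)\ge1-\epsilon$ at some input $x$, then*

$$\mathbb P\Big[\min_{C\subseteq -j}\gamma_{j,C}(x_j,X_{-j})\le1-\alpha\Big]\le n^c\,N_n(\alpha/2)\,\epsilon .$$

*Conversely, for continuous features there are a hard predictor and a set of values $x_j$ of positive probability with the following property. For each such $x_j$, with probability at least $1-2/n$,*

$$\phi_j(x_j,X_{-j})\ge1-\frac{n^c}{N_n(\alpha/2)}\qquad\text{and}\qquad\min_{C\subseteq -j}\gamma_{j,C}(x_j,X_{-j})\le1-\alpha .$$

Outside the event in the first display, all $2^{n-1}$ expected $p$-values are at most $\alpha+1/(K+1)$. On typical samples, the requirement $\epsilon\lesssim2^{-n}$ therefore relaxes to $\epsilon\le\kappa^{-n-o(n)}$, and no further.

For general predictors a Shapley value cannot bound $p$-values from below, since rescaling $f$ changes the former and not the latter. We can instead compare the whole family of tests with the single test $C=-j$.

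**Corollary 3 (All tests against one).** *Let the features be independent and fix $0<2\sqrt\alpha<\alpha'<1$. Every predictor satisfies*

$$\mathbb P\Big[\min_{C\subseteq -j}p^\infty_{j,C}(X)\le\alpha\Big]\le n^c\,N_n\Big(1-\frac{2\sqrt\alpha}{\alpha'}\Big)\;\mathbb P\big[p^\infty_{j,-j}(X)\le\alpha'\big].$$

*The base $\kappa$ cannot be lowered.*

We remark that these results concern how expected $p$-values vary over samples. They do not replace a multiplicity correction for the Monte Carlo randomness of the tests at a fixed input.

### 3.3 The role of the distribution of the features

**Theorem 3.** *Fix $\lambda\in(0,1)$.*

*(i) Suppose that $X_j$ is continuous, the other features are fair bits, and all are independent. Then Theorem 1 holds with $\big(\frac{1+\sqrt2}2\big)^{n+o(n)}$ in place of $N_n(\lambda)$.*

*(ii) For every joint distribution and every predictor,*

$$\mathbb P\Big[\max_{C\subseteq -j}|\gamma_{j,C}(X)|\ge\lambda\Big]\le\frac n{2\lambda^2}\binom{n-1}{\lfloor (n-1)/2\rfloor}\bar\phi_j. \tag{1}$$

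*Conversely, there are a joint distribution and a hard predictor with $\bar\phi_j\le n^c2^{-n}$ such that $\max_C\gamma_{j,C}(X)\ge\lambda$ with probability at least $1-n^c2^{-n}$.*

The gap between $1.21^n$ and $2^n$ is thus due to independence. The constant $(1+\sqrt2)/2=1.2071\ldots$ is the best constant in Carleman's inequality with two terms.

## 4 Examples

We give three analytic illustrations.

**Known response function.** Let all features be independent fair bits. Let $B$ be the event that at least 74% of the features other than $j$ equal one, and set $f=X_j\mathbf 1_B$. Hoeffding's inequality gives $\bar\phi_j\le\mathbb P[B]\le1.12^{-(n-1)}$. On a typical sample, reveal the ones and hide the zeros. After resampling, about 75% of the bits equal one, so $B$ is nearly certain and $|\gamma_{j,C}|\to1/2$. This is the largest contribution that a fair bit can have.

**The extremal search.** The predictor in Theorem 1(ii) refines this example. Call a feature high if it falls in a designated 43% of its range. If 67% of the features are high, hiding the low ones raises the proportion to 81%. The first proportion is more likely than the second by a factor $\kappa^{n+o(n)}$. Random translates of this pattern then cover almost all samples.

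**Sixteen features.** For small $n$ an explicit bound is more useful. With independent features, (1) holds for every $n$ with $(4/3)^{n-1}$ in place of the binomial coefficient (Appendix A.6). For $n=16$, the number of image patches in the supplementary experiment of [15], this replaces $6435$ by less than $75$.

## 5 Conclusion

We have determined when a Shapley value speaks for all the tests that it averages. On typical samples with independent features, searching over coalitions costs $N_n(\lambda)$ up to polynomial factors. With arbitrary dependence it costs essentially the full $2^n$. We have not optimized the polynomial factor, and our extremal predictors have exponentially many pieces. The corresponding thresholds for correlated Gaussian features, and for models of bounded size, remain open.

## References

1. R. Ahlswede, P. Gács, J. Körner. Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrsch. Verw. Gebiete*, 1976.
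2. J. Benaloh, J. Leichter. Generalized secret sharing and monotone functions. *CRYPTO*, 1988.
3. R. Bhattacharjee, K. Frohnapfel, U. von Luxburg. How to safely discard features based on aggregate SHAP values. *COLT*, 2025. arXiv:2503.23111.
4. C. Burns, J. Thomason, W. Tansey. Interpreting black box models via hypothesis testing. *FODS*, 2020.
5. R. Cairoli. Une inégalité pour martingales à indices multiples et ses applications. *Séminaire de Probabilités IV*, 1970.
6. A. Catav et al. Marginal contribution feature importance: an axiomatic approach for explaining data. *ICML*, 2021.
7. D. C. Cox. Some sharp martingale inequalities related to Doob's inequality. *Inequalities in Statistics and Probability*, IMS, 1984.
8. W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.
9. P. Hagelstein, I. Parissis. Solyanik estimates in harmonic analysis. arXiv:1310.3771.
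10. J. Liu, R. van Handel, S. Verdú. Second-order converses via reverse hypercontractivity. arXiv:1812.10129.
11. S. Lundberg, S.-I. Lee. A unified approach to interpreting model predictions. *NeurIPS*, 2017.
12. A. Osękowski. *Sharp Martingale and Semimartingale Inequalities*. Birkhäuser, 2012.
13. A. B. Owen. Sobol' indices and Shapley value. *SIAM/ASA J. Uncertain. Quantif.*, 2014.
14. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
15. J. Teneggi, B. Bharti, Y. Romano, J. Sulam. SHAP-XRT: The Shapley value meets conditional independence testing. *TMLR*, 2023. arXiv:2207.07038.
16. C. Zheng, G. Raskutti. MinShap: A Shapley-based framework for feature redundancy. arXiv:2604.15107.

## A Proofs

We write $h_+=\max(h,0)$ and $a\vee b=\max(a,b)$. Changing $n$ by $O(1)$, or $\lambda$ by $O(1/n)$, changes $N_n(\lambda)$ by a bounded factor. We use this without further comment.

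### A.1 Useful inequalities

We use two classical results.

- **Berry–Esseen** [8]. If the $\xi_i$ are independent and centered with total variance $s^2$, then $\sup_t|\mathbb P[\sum\xi_i\le ts]-\Phi(t)|\le c\,s^{-3}\sum\mathbb E|\xi_i|^3$.
- **Prékopa** [14]. A convolution of log-concave densities is log-concave.

For independent features, let $E_i$ average over coordinate $i$, and set $M_ig=g\vee E_ig$. Each conditional expectation is a product of some of the $E_i$. Each $M_i$ is monotone and dominates both $E_i$ and the identity. Hence

$$\mathcal Mg\le M_n\cdots M_1g. \tag{2}$$

The next lemma is a variant of the argument in [3]. Its sum is the Shapley effect of [13].

**Lemma A.1.** *For every joint distribution, $\sum_C w_C\,\mathbb E\gamma_{j,C}^2\le\bar\phi_j/2$. Moreover, $\bar\phi_j\le2\,\mathbb E|f|$ for every integrable $f$.*

*Proof.* The map $f\mapsto\gamma_{j,C}$ is the difference of two nested conditional expectations, so it is an orthogonal projection that annihilates constants. Thus $\mathbb E\gamma_{j,C}^2=\mathbb E[(f-\frac12)\gamma_{j,C}]$. Summing with weights $w_C$ gives $\mathbb E[(f-\frac12)\phi_j]\le\bar\phi_j/2$. The second claim holds because conditional expectations contract $L^1$. ∎

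### A.2 Proof of the upper bound in Theorem 2

We construct increasing functions $\psi_k$ such that

$$\mathbb E\,\psi_{k+1}(Y\vee\mathbb EY)\le\kappa\,e^{c/k}\;\mathbb E\,\psi_k(Y) \tag{3}$$

for every random variable $Y$ with values in a compact subset of $(0,1)$. Deriving such a bound from a pointwise inequality is Burkholder's method [12]. Our $\log\psi_k$ will be the quantile function of a suitably skewed random walk after $k$ steps.

#### A.2.1 Lemmas

Let $H$ equal $1$ with probability $1-1/\tau$, and $1-\tau$ with probability $1/\tau$. Then $\mathbb EH=0$ and $\mathbb EH^2=\tau-1$.

**Lemma A.2.** *Let $F(h)=e^{-h}(e^{h_+}+h/\tau)$, and let $\rho(h)$ be the distance from $h$ to $\{1,1-\tau\}$.*

*(a) There is $c_0>0$ such that $F\le\kappa-c_0\rho^2$ on $[-4,8]$. Moreover,*

$$\kappa\,\mathbb Ee^H=\mathbb Ee^{H_+}=\frac{1+e(\tau-1)}{\tau}. \tag{4}$$

*(b) There is $b_1\in\mathbb R$ such that $\omega(h)=e^{-h}\big(b_1h+\frac{h^2}{2\tau}\big)$ satisfies $\omega(1)=\omega(1-\tau)=\kappa V/2$.*

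*Proof.* (a) On $[0,\infty)$ we have $F=1+he^{-h}/\tau$, whose unique maximum is $F(1)=\kappa$. On $(-\infty,0]$ we have $F=e^{-h}(1+h/\tau)$, whose unique maximum is $F(1-\tau)=e^{\tau-1}/\tau=\kappa$. The second derivative is negative at both points, so the bound follows by compactness. Taking expectations in $e^HF(H)=\kappa e^H$ gives (4).

(b) The difference $\omega(1)-\omega(1-\tau)$ is affine in $b_1$ with positive slope, so it vanishes for some $b_1$. Call the common value $\omega_0$. Then

$$\omega_0\,\mathbb Ee^H=\mathbb E[e^H\omega(H)]=\frac{\tau-1}{2\tau},$$

and (4) gives $\omega_0=\kappa V/2$. ∎

**Lemma A.3 (One coordinate).** *There are absolute constants $\theta_1,c_1,c_2>0$ with the following property. Let $G$ be a distribution function with a smooth positive density. Suppose that $\theta=(\log G')'$ satisfies*

$$|\theta|\le\theta_1,\qquad -\eta\le\theta'\le0,\qquad\text{where }\eta\le\theta_1.$$

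*Put $d=-\frac V2\theta-c_1\theta^2$. Then for each $a\in\mathbb R$ there is $\beta\in\mathbb R$ such that, for all $s\in\mathbb R$,*

$$\exp\big((s\vee a)+d(s\vee a)\big)+\beta\,\big(G(s)-G(a)\big)\le\kappa\,e^{c_2\eta}\,e^s. \tag{5}$$

*Proof.* We choose $c_1$ and $c_2$ below. We then take $\theta_1\le1/20$ so small that $c_1\theta_1\le1/4$ and $|b_1|\theta_1\le1/20$. These conditions give $|d|\le\theta_1/2$ and $|d'|\le\eta$, which are the only properties of $d$ used in choosing $c_1$ and $c_2$.

Set $t=\theta(a)$ and $b=1/\tau+b_1t$, so that $b\in[\frac12,1]$. Define

$$r(h)=\frac{G(a+h)-G(a)}{G'(a)}=\int_0^h\exp\Big(\int_0^v\theta(a+w)\,dw\Big)dv,$$

$$\Psi(h)=e^{-h}\Big(e^{h_++d(a+h_+)-d(a)}+b\,r(h)\Big).$$

With $h=s-a$ and $\beta=b\,e^{a+d(a)}/G'(a)$, inequality (5) is equivalent to

$$\Psi(h)\le\kappa\exp\big(Vt/2+c_1t^2+c_2\eta\big). \tag{6}$$

*Case $h\le-4$.* Here $r(h)\le-\int_0^4e^{-v/4}dv<-2$, so $\Psi(h)<0$.

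*Case $h\ge8$.* Here $r(h)\le he^{h/4}$, so $\Psi(h)\le e^{\theta_1}+8e^{-6}<1.1$. The right side of (6) is at least $\kappa e^{-\theta_1/2}>1.1$.

*Case $-4\le h\le8$.* With absolute implied constants,

$$r(h)=h+\tfrac12th^2+O(t^2+\eta),\qquad d(a+h_+)-d(a)=O(\eta).$$

Therefore $\Psi(h)=F(h)+t\,\omega(h)+O(t^2+\eta)$. By Lemma A.2, and because $\omega$ is Lipschitz on $[-4,8]$,

$$\Psi(h)\le\kappa+\tfrac12\kappa Vt-c_0\rho(h)^2+O\big(|t|\rho(h)\big)+O(t^2+\eta).$$

Maximizing over $\rho(h)$ gives $\Psi(h)\le\kappa(1+Vt/2+c_1t^2+c_2\eta)$ for absolute constants $c_1,c_2>0$. This implies (6). ∎

**Lemma A.4 (A family of distribution functions).** *There are absolute constants $k_0,c_3$ and distribution functions $G_k$, for $k\ge k_0$, with the following properties.*

*(a) $G_k$ satisfies the hypotheses of Lemma A.3 with $\eta=\eta_k:=2/(kV)$. We write $d_k$ for its function $d$.*

*(b) $G_{k+1}\big(s+d_k(s)+c_3/k\big)\ge G_k(s)$ for all $s$.*

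*(c) As $k\to\infty$, $G_k^{-1}(\lambda)=\sqrt{kV}\,\Phi^{-1}(\lambda)+O(1)$, uniformly for $\lambda$ in compact subsets of $(0,1)$.*

*(d) $\exp(G_{k_0}^{-1}(y))\le c\,y\,(1-y)^{-c}$ for all $y\in(0,1)$.*

*Proof.* Let $\sigma=6(c_1+1)/V$. Let $W$ be the sum of a centered Gaussian variable of variance $V/2$ and an independent centered Gamma variable of scale $\sigma$ and shape $V/(2\sigma^2)$. The first three cumulants of $W$ are $0$, $V$ and $V\sigma$. Hence, with $\ell(0)=0$,

$$\ell(t):=\frac1t\log\mathbb Ee^{tW}=\frac V2t+(c_1+1)t^2+O(t^3).$$

Choose $\theta_0\in(0,\theta_1]$ so small that $\mathbb Ee^{2\theta_0|W|}<\infty$ and

$$\ell(t)\ge\frac V2t+c_1t^2\qquad\text{for }|t|\le\theta_0. \tag{7}$$

Let $\Lambda$ have density $\frac{\theta_0}2e^{-\theta_0|s|}$, and let $W_1,W_2,\dots$ be copies of $W$, all independent. Define $G_k$ as the distribution function of $\Lambda-W_1-\dots-W_k$. Then $G_{k+1}(s)=\mathbb E\,G_k(s+W)$.

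(a) The density $G_k'$ is a mixture of translates of the density of $\Lambda$, so $\log G_k'$ is $\theta_0$-Lipschitz. It is also a mixture of Gaussian densities of variance $kV/2$. Thus it is smooth and positive, and $\log G_k'(s)+s^2/(kV)$ is convex. Finally, the Gamma parts add up to a Gamma variable of shape $kV/(2\sigma^2)$, whose density is log-concave once the shape is at least one. Prékopa's theorem then shows that $G_k'$ is log-concave. This proves (a) for large $k_0$.

(b) Fix $s$ and let $t=(\log G_k')'(s)$, so that $|t|\le\theta_0$. Put

$$r(h)=\frac{G_k(s+h)-G_k(s)}{G_k'(s)},\qquad r_t(h)=\int_0^he^{tv}\,dv.$$

By (a), $e^{tv-\eta_kv^2/2}\le r'(v)\le e^{tv}$ for all real $v$. Therefore $|r(h)-r_t(h)|\le\eta_k|h|^3e^{\theta_0|h|}$. For $u\in[0,1]$, the definition of $\ell$ gives

$$\mathbb E\,r_t(W-\ell(t)+u)=r_t(u)\ge u/2.$$

Since $\ell$ is bounded on $[-\theta_0,\theta_0]$ and $\mathbb Ee^{2\theta_0|W|}<\infty$, it follows that

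$$\frac{G_{k+1}(s-\ell(t)+u)-G_k(s)}{G_k'(s)}=\mathbb E\,r(W-\ell(t)+u)\ge\frac u2-c\,\eta_k.$$

Take $u=2c\eta_k=:c_3/k$, which is at most one for large $k_0$. By (7), $d_k(s)\ge-\ell(t)$. Monotonicity of $G_{k+1}$ now gives (b).

(c) The variance of $G_k$ is $kV+O(1)$, and the sum of the third absolute moments is $O(k)$. The claim follows from the Berry–Esseen bound.

(d) Write $G=G_{k_0}$. For $s\le0$ we have $G'(s)\ge G'(0)e^{\theta_0s}\ge G'(0)e^s$, and so $e^s\le G(s)/G'(0)$. This proves (d) for $y\le G(0)$. A finite exponential moment gives $1-G(s)\le c\,e^{-\theta_0s/2}$, which proves (d) for $y\ge G(0)$. ∎

#### A.2.2 Proof of the inequality

Define $\psi_k=\exp\circ\,G_k^{-1}$. By Lemma A.4(b),

$$\psi_{k+1}(G_k(s))\le\exp\big(s+d_k(s)+c_3/k\big).$$

Apply (5) with $G=G_k$, $s=G_k^{-1}(Y)$ and $a=G_k^{-1}(\mathbb EY)$, and take expectations. The term containing $\beta$ has mean zero, and we obtain (3).

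Let $\tilde g=\delta+(1-1/n)g$ with $0<\delta<1/(2n)$. Its values lie in $[\delta,1-1/(2n)]$, and each $M_i$ preserves this range. Apply (3) to one coordinate at a time, conditionally on the others. Together with (2) and Lemma A.4(d), this yields

$$\mathbb E\,\psi_{k_0+n}(\mathcal M\tilde g)\le\kappa^n\exp\Big(c\sum_{k=k_0}^{k_0+n-1}\frac1k\Big)\,\mathbb E\,\psi_{k_0}(\tilde g)\le n^c\kappa^n\,(\delta+\mathbb Eg).$$

On the event $\mathcal Mg\ge\lambda$ we have $\mathcal M\tilde g\ge(1-1/n)\lambda$. By Lemma A.4(c),

$$\psi_{k_0+n}\big((1-1/n)\lambda\big)=\exp\big(\sqrt{nV}\,\Phi^{-1}(\lambda)+O(1)\big).$$

Markov's inequality and $\delta\to0$ complete the proof. ∎

### A.3 Extremal constructions and the lower bound in Theorem 2

Continuous features can be mapped by their distribution functions to uniform variables on the circle $\mathbb T=[0,1)$. We assume that this has been done.

**Lemma A.5 (One pattern).** *Fix $q\in(0,1)$ and $u>0$. Consider $m$ independent features, each with a designated set of high values of probability $q$. Let $C(x)$ be the set of high coordinates of $x$, and put*

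$$Z_+=qe^u+1-q,\qquad Z=qe^u+(1-q)e^{-uq/(1-q)},\qquad \bar q=\frac{qe^u}{Z_+},\qquad \nu=\frac{u^2q(1-\bar q)}{1-q}.$$

*There are sets $A,B$ of positive probability such that $\mathbb P[B\mid X_{C(x)}=x_{C(x)}]\ge\lambda$ for every $x\in A$, and*

$$\frac{\mathbb P[A]}{\mathbb P[B]}\ge m^{-1/2}\Big(\frac{Z_+}Z\Big)^m\exp\big(-\sqrt{m\nu}\,\Phi^{-1}(\lambda)-O(1)\big),$$

*uniformly for $\lambda$ in compact subsets of $(0,1)$.*

*Proof.* Let $a=\lfloor m\bar q\rfloor$, and let $b$ be the largest integer with $\mathbb P[a+\mathrm{Bin}(m-a,q)\ge b]\ge\lambda$. Take $A=\{|C(x)|=a\}$ and $B=\{|C(x)|\ge b\}$. The first claim holds by the choice of $b$. By Berry–Esseen,

$$b-qm=(1-q)a-\sqrt{m(1-\bar q)q(1-q)}\;\Phi^{-1}(\lambda)+O(1).$$

The variable $\frac u{1-q}(|C(X)|-qm)$ has exponential moment $Z^m$. Markov's inequality therefore gives

$$\mathbb P[B]\le Z^m\exp\big(-ua+\sqrt{m\nu}\,\Phi^{-1}(\lambda)+O(1)\big).$$

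On the other hand, $\mathbb P[A]=Z_+^me^{-ua}\,\mathbb P[\mathrm{Bin}(m,\bar q)=a]$. The last factor has order $m^{-1/2}$ by Stirling's formula. ∎

We use two choices of parameters.

- For continuous features, take $q=1-1/\tau$ and $u=1$. Then $Z_+/Z=\kappa$ by (4), and $\nu=V$.
- For fair bits, take $q=1/2$ and $e^u=1+\sqrt2$. Then $Z_+/Z=(1+\sqrt2)/2$.

The first choice, with $m=n$ and $g=\mathbf 1_B$, proves the lower bound in Theorem 2. We now spread the pattern over the whole space by the standard device of random covering.

**Lemma A.6 (Covering).** *Let $j=n$ and let $X_n$ be uniform on $\mathbb T$. Let the other features be all uniform on $\mathbb T$ or all fair bits, with all features independent. Take $A,B$ from Lemma A.5, with the corresponding parameters above, $m=n-2$ and level $\lambda+4/n$. Set $\varepsilon=2n^2\,\mathbb P[B]/\mathbb P[A]$.*

*There are an event $U$ determined by $X_{[m]}$ and a hard predictor $f$ such that:*

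*(a) $\mathbb P[U]\le\varepsilon$, $\bar\phi_j\le2\varepsilon$, and $f$ does not depend on $x_j$ outside $U$;*

*(b) for all samples $x$ outside a set of probability $1.2^{-n}$, some $C\subseteq[m]$ satisfies*

$$\mathbb P[U\mid X_C=x_C]\ge\lambda,\qquad v_{C\cup\{j\}}(x)\ge\frac{1+\lambda}2,\qquad v_C(x)\le\frac{1-\lambda}2 .$$

*Proof.* The first $m$ features are uniform on a group, either $\mathbb T^m$ or $\mathbb Z_2^m$. Let $\zeta$ be a fair bit determined by $X_{n-1}$, and let $I=[0,1/n)$. Draw $R=\lceil n^2/\mathbb P[A]\rceil$ independent uniform shifts $(s_r,t_r)$ of $(X_{[m]},X_n)$. Put $U=\bigcup_r(B+s_r)$, and define

$$f(x)=\begin{cases}1&\text{if }x_{[m]}\in B+s_r\text{ and }x_n\in I+t_r\text{ for some }r,\\ 0&\text{if this fails and }x_{[m]}\in U,\\ \zeta&\text{if }x_{[m]}\notin U.\end{cases}$$

We have $\mathbb P[U]\le R\,\mathbb P[B]\le\varepsilon$. Subtracting $\zeta$ from $f$ does not change $\phi_j$, so Lemma A.1 gives $\bar\phi_j\le2\,\mathbb E|f-\zeta|\le2\varepsilon$. This proves (a) for any shifts.

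Fix $x$. Say that $r$ *covers* $x$ if $x_{[m]}\in A+s_r$ and $x_n\in I+t_r$. The probability that no index covers $x$ is $(1-\mathbb P[A]/n)^R\le e^{-n}$. If $r$ covers $x$, put

$$C=C(x_{[m]}-s_r),\qquad e_r=\sum_{r'\ne r}\mathbb P[B+s_{r'}\mid X_C=x_C].$$

Conditionally on $(s_r,t_r)$, the mean of $e_r$ over the other shifts is at most $\varepsilon$. Hence the probability that some covering index has $e_r>1/n$ is at most

$$R\cdot\frac{\mathbb P[A]}n\cdot n\varepsilon\le2n^2\varepsilon.$$

Both values of $Z_+/Z$ exceed $1.2$, so $e^{-n}+2n^2\varepsilon\le1.2^{-n}$ for large $n$. By Fubini's theorem, we can fix shifts for which all samples outside a set of this probability have a covering index $r$ with $e_r\le1/n$.

For such $x$ and $r$, let $\mu=\mathbb P[B+s_r\mid X_C=x_C]$, so that $\mu\ge\lambda+4/n$. The predictor built from the $r$-th shift alone has

$$v_{C\cup\{j\}}(x)=\frac{1+\mu}2,\qquad v_C(x)=\frac\mu n+\frac{1-\mu}2.$$

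Under either conditional law, it differs from $f$ with probability at most $e_r\le1/n$. This proves (b). ∎

### A.4 Proof of Theorem 1

(i) Let $D=\gamma_{j,-j}=f-E_jf$. By independence,

$$\gamma_{j,C}=\mathbb E[D\mid X_{C\cup\{j\}}]. \tag{8}$$

Since $w_{-j}=1/n$, Lemma A.1 gives $\mathbb ED^2\le n\bar\phi_j/2$. Let $g=\mathbf 1[|D|>1/n]$. Then $\mathbb Eg\le n^3\bar\phi_j/2$ and $|D|\le1/n+g$. By (8), $\max_C|\gamma_{j,C}|\le1/n+\mathcal Mg$. Apply Theorem 2 at level $\lambda-1/n$.

(ii) Use Lemma A.6. For continuous features, Lemma A.5 gives $\varepsilon\le n^c/N_n(\lambda)$. ∎

### A.5 Proofs of Corollaries 1–3

*Proof of Corollary 1.* For a hard predictor,

$$p_{j,C}=1-\frac K{K+1}\,v_{C\cup\{j\}}(1-v_C).$$

Thus $p_{j,C}\le\alpha$ if and only if $v_{C\cup\{j\}}(1-v_C)\ge\big(\frac{1+\lambda}2\big)^2$. By the arithmetic–geometric mean inequality, this implies $\gamma_{j,C}\ge\lambda$, which gives part (i). The coalitions in Lemma A.6(b) satisfy the condition, which gives part (ii). ∎

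*Proof of Corollary 2.* All contributions are at most one and $w_\emptyset=1/n$, so $1-\gamma_{j,\emptyset}(x)\le n\epsilon$. Define $g=\frac12\big(1-D(x_j,\cdot)\big)$, a function of $X_{-j}$ with values in $[0,1]$. By (8),

$$\mathbb E[g\mid X_C]=\tfrac12\big(1-\gamma_{j,C}(x_j,X_{-j})\big).$$

In particular, $\mathbb Eg\le n\epsilon/2$. Apply Theorem 2 at level $\alpha/2$.

For the converse, take $U$ and $\varepsilon$ from Lemma A.6 with $\lambda=\alpha/2$. Let $f=1-\mathbf 1_U$ when $x_j<\varepsilon$, and $f=\mathbf 1_U$ otherwise. For $x_j<\varepsilon$,

$$\gamma_{j,C}=(1-\varepsilon)\big(1-2\,\mathbb P[U\mid X_C]\big).$$

By Lemma A.6(b), and since $U$ does not depend on $X_j$, some such contribution is at most $1-\alpha$ with probability at least $1-1.2^{-n}$. Also, $1-\phi_j(x_j,X_{-j})$ is nonnegative with mean at most $3\varepsilon$. It is therefore at most $3n\varepsilon$ with probability at least $1-1/n$. ∎

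*Proof of Corollary 3.* Suppose that $p^\infty_{j,C}(x)\le\alpha$. Let $Y_0=f(\widetilde X_C)$ and $Y_1=f(\widetilde X_{C\cup\{j\}})$. Choose $t$ with $\mathbb P[Y_0>t]\le\sqrt\alpha\le\mathbb P[Y_0\ge t]$. Since $\mathbb P[Y_0\ge t]\,\mathbb P[Y_1\le t]\le\alpha$, we get $\mathbb P[Y_1\le t]\le\sqrt\alpha$. Thus, under any coupling,

$$\mathbb P[Y_0\ge Y_1]\le\mathbb P[Y_0>t]+\mathbb P[Y_1\le t]\le2\sqrt\alpha.$$

Use the coupling in which the two inputs share all coordinates other than $j$. The left side is then $\mathbb E[p^\infty_{j,-j}(X)\mid X_{C\cup\{j\}}=x_{C\cup\{j\}}]$. By Markov's inequality, $g=\mathbf 1[p^\infty_{j,-j}\le\alpha']$ satisfies $\mathcal Mg(x)\ge1-2\sqrt\alpha/\alpha'$. Apply Theorem 2.

For sharpness, use Lemma A.6 with $\lambda=2\sqrt{1-\alpha}-1$. Nearly every sample has a coalition with $p^\infty_{j,C}\le\alpha$. However, $p^\infty_{j,-j}=1$ outside $U$, and $\mathbb P[U]\le\kappa^{-n+o(n)}$. ∎

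### A.6 Proof of Theorem 3

*(i) Fair bits.* The lower bound is Lemma A.6. For the upper bound, fix $p\ge2$. A nonnegative function $Y$ of one fair bit satisfies $\mathbb E(Y\vee\mathbb EY)^p\le\kappa_p\,\mathbb EY^p$, where

$$\kappa_p=\max_{0\le z\le1}\frac{1+\big((1+z^{1/p})/2\big)^p}{1+z}.$$

As $p\to\infty$, the power mean in the numerator decreases to $\sqrt z$, uniformly by Dini's theorem. Hence

$$\kappa_p\to\max_{0\le z\le1}\frac{1+\sqrt z}{1+z}=\frac{1+\sqrt2}2.$$

Apply (2) to $|D|$ in the $n-1$ binary coordinates. By (8) and $|D|\le1$,

$$\mathbb E\max_C|\gamma_{j,C}|^p\le\kappa_p^{n-1}\,\mathbb E|D|^p\le\kappa_p^{n-1}\,n\bar\phi_j/2.$$

Use Markov's inequality, and let $p\to\infty$ slowly with $n$.

The same computation with $p=2$ proves the explicit bound of Section 4 for all independent features. Indeed, $(y\vee1)^2+\frac43(y-1)\le\frac43y^2$ for $y\ge0$, the difference being $\frac13(2y-1)^2$ or $\frac13(y-2)^2$. By scaling, $\mathbb E(Y\vee\mathbb EY)^2\le\frac43\mathbb EY^2$ for every $Y\ge0$.

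*(ii) Dependent features.* By Lemma A.1, $\mathbb E\max_C\gamma_{j,C}^2\le\bar\phi_j/(2\min_Cw_C)$. Markov's inequality gives (1).

For the converse we use additive secret sharing [2]. Let $j=n$, and let $X_n$ be uniform on $[n]$ and independent of everything else. Set

$$k=\Big\lfloor\frac{n-1}2\Big\rfloor,\qquad L=\Big\lfloor\frac1n\binom{n-1}k\Big\rfloor,\qquad \delta=\frac1{n^2+L}.$$

Choose distinct $k$-element sets $C(i,a)\subseteq[n-1]$, indexed by $(i,a)\in[n]\times[L]$. Let a hidden variable $\xi$ take each of $n$ special values $*_1,\dots,*_n$ with probability $n\delta$, and each value $a\in[L]$ with probability $\delta$.

For every $(i,a)$, split the bit $S_{i,a}=\mathbf 1[\xi\in\{*_i,a\}]$ into $k$ shares that are uniform subject to summing to $S_{i,a}$ modulo two. Do this independently for all pairs, given $\xi$. Give one share to each feature in $C(i,a)$, and let each of the first $n-1$ features be an integer encoding its shares. Together these features determine all the $S_{i,a}$, and hence $\xi$. We may therefore define

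$$f(X)=\mathbf 1[\xi=*_{X_n}].$$

By Lemma A.1, $\bar\phi_j\le2n\delta\le n^c2^{-n}$.

With probability $1-n^2\delta\ge1-n^c2^{-n}$, we have $\xi=a$ for some $a\in[L]$. Let $i=X_n$ and $C=C(i,a)$. Then $X_C$ contains all the shares of $S_{i,a}$, which equals one. Of every other bit it contains only a proper subset of the shares, and these are jointly uniform whatever the value of $\xi$. The conditional law of $\xi$ given $X_C$ thus puts mass $\frac n{n+1}$ on $*_i$ and mass $\frac1{n+1}$ on $a$. It follows that

$$v_{C\cup\{j\}}=\frac n{n+1},\qquad v_C=\frac1{n+1},\qquad \gamma_{j,C}=\frac{n-1}{n+1},$$

and the last quantity is at least $\lambda$ for large $n$. ∎
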